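# Minimal points as boundary points and a characterization of Banach spaces containing $c_0$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimal points of a set $A$ with respect to a pointed convex cone $C$ are the points of $A$ on the boundary of $A+C$, provided that the boundary is taken for a cyrtology, which need not be a topology. We ask how many genuine topologies are needed to replace this cyrtology. A Banach space of dimension at least two has a closed normal cone with nonempty interior for which one topology suffices if and only if it contains a copy of $c_0$. The cone can then be chosen so that the topology comes from a complete invariant metric. In a space without $c_0$, a closed normal cone needs infinitely many topologies unless it is finitely generated. In a separable Banach space, every closed normal cone with nonempty interior that lacks the Daniell property is a limit of cones for which one topology suffices. Finally, a separable infinite-dimensional Banach space is non-reflexive if and only if it has a closed generating cone with a bounded base for which countably many topologies suffice.

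**Keywords:** vector optimization, minimality, cyrtology, normal cone, Daniell property, copies of $c_0$, reflexivity.

## 1. Introduction

Necessary conditions of optimality often start from the fact that an optimal value lies on the boundary of a suitable set. In vector optimization, the appropriate notion of boundary depends on the order. Let $W$ be a real vector space. By a *cone* we always mean a pointed convex cone $C\neq\{0\}$ containing the origin. We write $a\le b$ for $b-a\in C$ and put $C_0=C\setminus\{0\}$. The set of *minimal* points of $A\subset W$ is

$$\min\nolimits_C A=\{a\in A:(a-C_0)\cap A=\emptyset\}.$$

Dolecki and Malivert (1988, 1993) attached to $C$ the two closure operators

$$\operatorname{cl}_C^+A=\{w:(w+p-C_0)\cap A\ne\emptyset\ \text{ for all } p\in C_0\},\qquad \operatorname{cl}_C^-A=-\operatorname{cl}_C^+(-A),$$

and the set of *infimal* points $\inf_CA=\min_C(\operatorname{cl}_C^+A)$. The sets fixed by $\operatorname{cl}_C^-$ form a *cyrtology* $\theta_C$, that is, a family stable under arbitrary intersections.

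El Ghali (2000, Thm. 2.1) characterized the existential solutions of a vector problem by means of $\theta_C$-boundaries. For a single set, this characterization reads

$$\min\nolimits_CA=A\cap\operatorname{Fr}_{\theta_C}(A+C). \tag{1}$$

That paper asks when a topology can play the part of $\theta_C$, and provides one for weak minimality. It also asserts (Prop. 2.1) that, for a generating cone, $\theta_C$ is a topology exactly when $(W,C)$ is a Riesz space. This assertion is incorrect: for $C=\mathbb R^2_+$ no topology at all satisfies (1), see Remark 2.1 below. Two topologies are enough in this example, which suggests counting them.

We say that a family $(\sigma_i)_{i\in I}$ of topologies on $W$ *describes minimality* if

$$\min\nolimits_CA=A\cap\bigcap_{i\in I}\operatorname{Fr}_{\sigma_i}(A+C)\quad\text{for every }A\subset W. \tag{2}$$

No compatibility with the linear structure is required. Let $t(C)$ be the least cardinality of such a family. Our question is the following: *which Banach spaces can be ordered by a well-behaved cone for which $t(C)$ is equal to one, finite, or countable?*

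The answer is expressed by classical isomorphic properties of the space. We call a cone *solid* if it has nonempty interior.

- Every infinite-dimensional Banach space has a closed solid cone with $t(C)=1$ (Proposition 4.2).
- Such a cone can be chosen normal if and only if the space contains $c_0$. Without $c_0$, the only closed normal cones with finite $t(C)$ are the finitely generated ones (Theorem 4.1).
- A separable infinite-dimensional Banach space has a closed generating cone with a bounded base and countable $t(C)$ if and only if it is not reflexive (Theorem 5.1).

Behind the second statement lies the Daniell property, a standard hypothesis in existence theorems for minimal points. It excludes $t(C)=1$ for every closed cone other than a half-line (Theorem 3.1). For closed normal solid cones in a separable space, we show that it is the only obstruction up to arbitrarily small perturbations (Theorem 4.2). The same approximation holds for the positive cone of $C(K)$, for every infinite compact Hausdorff space $K$, although that cone never satisfies $t(C)=1$ itself.

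The closest earlier work concerns disjointness in ordered spaces. By Section 2, $t(C)=1$ means that $C$ contains no two nonzero elements disjoint in the sense of Katsikis and Polyrakis (2006), called D-disjoint in Glück (2020) and Jokela (2025). Particular spaces of this kind have long been known, namely antilattices with the Riesz interpolation property (Fuchs, 1965), such as the continuous affine functions on a prime simplex (Alfsen, 1971, Chap. II). In the other direction, Jokela (2025) obtains disjoint elements from maximal lower bounds, and we use that idea in Section 3. To our knowledge, the determination of all Banach spaces carrying such a closed normal solid cone and the approximation theorem are new. The sources of Theorem 5.1 are discussed in Section 5.

## 2. Characterizations of minimality by families of topologies

In this section $W$ is a real vector space ordered by a cone $C$, and $[a,b]=(a+C)\cap(b-C)$. Two elements $p,q\in C_0$ are *disjoint* if $[0,p]\cap[0,q]=\{0\}$. A subset of $C_0$ is *centered* if each of its nonempty finite subsets has a lower bound in $C_0$. An element $v\in C_0$ is *extreme* if $[0,v]=\{\lambda v:0\le\lambda\le1\}$; it then spans an *extreme ray*.

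**PROPOSITION 2.1** *The cardinal $t(C)$ is well defined and equals the least number of centered sets covering $C_0$.*

Proof. A point of $A$ lies in $\operatorname{Fr}_\sigma(A+C)$ exactly when it is not $\sigma$-interior to $A+C$.

Suppose that $(\sigma_i)$ describes minimality, and put

$$P_i=\{p\in C_0:0\in\operatorname{int}_{\sigma_i}(C-p)\}.$$

For $p\in C_0$, the origin is not minimal in $A=\{-p,0\}$, and $A+C=C-p$. Hence the sets $P_i$ cover $C_0$.

Next take $A=W\setminus(-C_0)$. Then $A+C=A$ and $0\in\min_CA$, so every $\sigma_i$-neighborhood of $0$ meets $-C_0$. If $p_1,\dots,p_k\in P_i$, the neighborhood $\bigcap_j(C-p_j)$ therefore contains some $-z$ with $z\in C_0$. This means that $z\le p_j$ for all $j$. Thus $P_i$ is centered.

Conversely, let $P$ be a nonempty centered set. The sets

$$V=\bigcap_{j=1}^k(C-\lambda p_j),\qquad \lambda>0,\quad p_1,\dots,p_k\in P,$$

contain $0$ and form a filter base. Moreover, $\frac12V$ is of the same form and $\frac12V+\frac12V\subset V$. Their translates are thus neighborhood bases for a topology $\sigma_P$.

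Each $V$ meets $-C_0$. So if $w$ is $\sigma_P$-interior to $A+C$, then $w-z\in A+C$ for some $z\in C_0$, and $w\notin\min_CA$. On the other hand, if $w-p\in A$ with $p\in P$, then $w+(C-p)\subset A+C$, and $w$ is $\sigma_P$-interior to $A+C$. Consequently, any cover of $C_0$ by centered sets gives a family satisfying (2). Such covers exist because singletons are centered. ■

**COROLLARY 2.1** *The cardinal $t(C)$ is at least the cardinality of any pairwise disjoint subset of $C_0$, and in particular at least the number of extreme rays. If every element of $C_0$ dominates a positive multiple of an element of $T\subset C_0$, then $t(C)\le\operatorname{card}T$.*

Proof. Disjoint elements cannot lie in one centered set, and generators of distinct extreme rays are disjoint. For each $v\in T$, the elements that dominate a positive multiple of $v$ form a centered set. ■

A closed cone of finite dimension is generated by its extreme rays, so $t(C)$ is their number. For instance, $t(\mathbb R^n_+)=n$.

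**COROLLARY 2.2** *The following conditions are equivalent:*

(i) $t(C)=1$;

(ii) *no two elements of $C_0$ are disjoint;*

(iii) *$\theta_C$ is the family of closed sets of a topology;*

(iv) *$\inf_C(A_1\cup A_2)\subset\inf_CA_1\cup\inf_CA_2$ for all $A_1,A_2\subset W$.*

Proof. The equivalence of (i) and (ii) follows from Proposition 2.1. Since $\operatorname{cl}_C^+\emptyset=\emptyset$, condition (iii) amounts to

$$\operatorname{cl}_C^+(A_1\cup A_2)=\operatorname{cl}_C^+A_1\cup\operatorname{cl}_C^+A_2\quad\text{for all }A_1,A_2\subset W. \tag{3}$$

(ii) $\Rightarrow$ (iii). Suppose that $w+p_j-C_0$ misses $A_j$ for $j=1,2$. If $p\in C_0$ is a lower bound of $p_1$ and $p_2$, then $w+p-C_0$ misses $A_1\cup A_2$. This gives (3).

(iii) $\Rightarrow$ (iv). A minimal point of the union in (3) is minimal in a member of the union that contains it.

(iv) $\Rightarrow$ (ii). Let $p_1,p_2$ be disjoint and put $A_j=C_0\setminus(p_j-C)$. Then $A_1\cup A_2=C_0$, and $0\in\inf_CC_0$. But $p_j-C_0$ misses $A_j$, so $0\notin\operatorname{cl}_C^+A_j$ for $j=1,2$. ■

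**REMARK 2.1** *In a Riesz space, the positive and negative parts of an element outside $C\cup(-C)$ are disjoint. Hence $\theta_C$ is a topology on a Riesz space if and only if the order is total. Both implications of Proposition 2.1 of El Ghali (2000) therefore fail: one for $\mathbb R^2_+$, the other for $\{0\}\cup\operatorname{int}\mathbb R^2_+$.*

**REMARK 2.2** *Let $F$ be a relation from $X\times Y$ to $W$, let $\tau$ be a topology on $X$, and let $\imath$ be the discrete topology on $Y$. A point $x_0$ is a $\tau$-local existential solution at $y_0$ if $F(x_0,y_0)$ meets $\min_CF(Q,y_0)$ for some neighborhood $Q$ of $x_0$. Write $(\operatorname{epi}F)Q=\{(y,w):w\in F(Q,y)+C\}$. Under (2), the condition on $Q$ is equivalent to*

$$(\{y_0\}\times F(x_0,y_0))\cap\bigcap_{i\in I}\operatorname{Fr}_{\imath\times\sigma_i}((\operatorname{epi}F)Q)\neq\emptyset .$$

*Thus every family describing minimality also characterizes existential solutions.*

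## 3. Regular cones

From now on $W$ is a real Banach space. A cone is *normal* if there is $M$ such that $0\le x\le w$ implies $\|x\|\le M\|w\|$. It is *regular*, or has the *Daniell property*, if every increasing sequence with an upper bound converges in norm. We say that $W$ *contains $c_0$* if it has a closed subspace isomorphic to $c_0$.

**THEOREM 3.1** *Let $C$ be a closed regular cone with $t(C)$ finite. Then $C$ has exactly $t(C)$ extreme rays and is generated by them.*

Proof. We first check that every nonempty closed subset $Z$ of an order interval has a maximal element. For $z\in Z$ put

$$\rho(z)=\min\big(1,\ \sup\{\|z'-z\|:z'\in Z,\ z'\ge z\}\big).$$

Choose an increasing sequence $(z_n)$ in $Z$ with $\|z_{n+1}-z_n\|\ge\rho(z_n)/2$. It converges to some $z\in Z$ that dominates every $z_n$, and $\rho(z_n)\to0$. If $z'\in Z$ and $z'\ge z$, then $\|z'-z_n\|\to0$, so $z'=z$.

Next, every non-extreme $p\in C_0$ dominates two disjoint elements. Indeed, take $a\in[0,p]$ that is not a multiple of $p$. The sets

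$$\{\lambda\in[0,1]:\lambda p\le a\},\qquad\{\lambda\in[0,1]:\lambda p\ge a\}$$

are nonempty and closed, and they do not meet. They cannot cover $[0,1]$, so some $b=\lambda p\in[0,p]$ is not comparable with $a$. Let $z$ be maximal in $[0,a]\cap[0,b]$. Then $a-z$ and $b-z$ are nonzero, lie in $[0,p]$, and are disjoint by the maximality of $z$.

Suppose that some $p\in C_0$ dominates no extreme element. Choose disjoint $a_1,p_1$ below $p$, then disjoint $a_2,p_2$ below $p_1$, and so on. The $a_n$ are pairwise disjoint, which contradicts the finiteness of $t(C)$. Hence every element of $C_0$ dominates an extreme element. By Corollary 2.1, there are exactly $t(C)$ extreme rays.

The cone $P$ generated by these rays is closed. For $p\in C$, let $z$ be maximal in $P\cap[0,p]$. Then $p-z$ dominates no extreme element, so $p=z\in P$. ■

The link between regularity and $c_0$ is known, see McArthur (1970). We need it in the following form.

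**LEMMA 3.1** *A closed normal cone that is not regular contains a sequence $(e_n)$, equivalent to the unit vector basis of $c_0$, whose partial sums have an upper bound.*

Proof. Take an increasing sequence with an upper bound that is not Cauchy. Differences along a subsequence give $x_n\in C$ such that $\inf_n\|x_n\|>0$ and all finite sums of distinct terms lie in one order interval. By normality these sums are bounded in norm. Hence $\sum_n|f(x_n)|<\infty$ for every $f\in W^*$. By Bessaga and Pełczyński (1958), a sequence with this property and with $\inf_n\|x_n\|>0$ has a subsequence equivalent to the unit vector basis of $c_0$. ■

**COROLLARY 3.1** *If $W$ does not contain $c_0$, every closed normal cone in $W$ with finite $t(C)$ is finitely generated.*

## 4. Cones for which one topology suffices

We call $(e_n)_{n\ge1}\subset C_0$ a *tail sequence* for $C$ if, for each $w\in C_0$ and every sufficiently large $N$, there is $\delta>0$ such that $w-\delta e_N\in C$. The same then holds for all smaller positive $\delta$. By Corollary 2.2, a cone with a tail sequence satisfies $t(C)=1$.

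**PROPOSITION 4.1** *If a closed normal cone has a tail sequence, then minimality is described by the topology of one complete translation-invariant metric.*

Proof. The intervals $[-p,p]$, $p\in C_0$, form a filter base of symmetric sets, and $[-p/2,p/2]+[-p/2,p/2]\subset[-p,p]$. They define a group topology $\sigma$, which is finer than the norm topology by normality. The intervals with $p=e_n/k$, $n,k\ge1$, form a countable base at $0$. By the Birkhoff–Kakutani theorem, $\sigma$ comes from an invariant metric.

A $\sigma$-Cauchy sequence converges in norm. Since order intervals are norm closed, it also converges for $\sigma$. Finally, $w+[-p,p]\subset A+C$ if and only if $w-p\in A+C$. Thus a point of $A$ is $\sigma$-interior to $A+C$ exactly when it is not minimal. ■

**REMARK 4.1** *One cannot ask for a vector topology when $C$ is closed and $\dim W\ge2$. By the proof of Proposition 2.1, each $C-p$ with $p\in C_0$ would be absorbing. This fails when $p$ is a nonzero boundary point of a section of $C$ by a two-dimensional subspace.*

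### 4.1. Spaces containing $c_0$

The model for our construction is the cone

$$\Big\{x\in c_0:\ x_n+\sum_{k<n}2^{-k}x_k\ge0\ \text{ for all }n\ge1\Big\}.$$

At a nonzero element, the left-hand sides converge to a positive number, so all but finitely many constraints are uniformly slack. The remaining constraints do not involve distant coordinates, and the unit vectors form a tail sequence. The next lemma reproduces this behavior around any basic sequence, whether or not its span is complemented.

Let $(e_n)_{n\ge1}$ be a basic sequence in $W$ with closed linear span $E$. Let $\phi_n\in W^*$ be biorthogonal to $(e_n)$, with $\|\phi_n\|\le L$. Let $\chi_0\in W^*$ vanish on $E$, and let $\eta>0$. Define

$$\gamma_n=\chi_{n-1}+\eta\phi_n,\qquad\chi_n=\chi_{n-1}+2^{-n}\gamma_n\qquad(n\ge1), \tag{4}$$

$$D=\{w:\ \chi_0(w)\ge2L\eta\operatorname{dist}(w,E),\quad\gamma_n(w)\ge0\text{ for all }n\ge1\}. \tag{5}$$

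Since $\|\chi_n\|+L\eta\le(1+2^{-n})(\|\chi_{n-1}\|+L\eta)$, we have

$$\|\chi_n\|,\ \|\gamma_n\|\le M:=3(\|\chi_0\|+L\eta). \tag{6}$$

Hence $\chi_n$ converges in norm to some $\chi\in W^*$. By induction,

$$\chi_n(e_N)=\gamma_n(e_N)=0\quad\text{for }n<N. \tag{7}$$

**LEMMA 4.1** *With this notation, the following statements hold.*

(i) *For $w\in D$, the sequence $(\chi_n(w))_{n\ge0}$ is nonnegative and nondecreasing, and $\chi(w)>0$ unless $w=0$.*

(ii) *$D$ is a closed cone containing every $w$ with $\chi_0(w)\ge2L\eta\|w\|$.*

(iii) *$(e_n)$ is a tail sequence for $D$.*

(iv) *If $(e_n)$ is equivalent to the unit vector basis of $c_0$, then $D$ is normal.*

Proof. (i) The first assertion follows from (4) and (5). If $\chi(w)=0$, then all $\chi_n(w)$ and $\gamma_n(w)$ vanish. Thus $w\in E$ and $\phi_n(w)=0$ for all $n$, so $w=0$.

(ii) The function $\operatorname{dist}(\cdot,E)$ is a continuous seminorm, so $D$ is closed, convex and stable under nonnegative multiples. It is pointed by (i). If $\chi_0(w)\ge2L\eta\|w\|$, induction gives $\chi_{n-1}(w)\ge\chi_0(w)$ and $\gamma_n(w)\ge\chi_0(w)-L\eta\|w\|\ge0$, so $w\in D$. Likewise, (4) gives $\gamma_n(e_N)\ge0$ for all $n$, so $e_N\in D$.

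(iii) Let $w\in D\setminus\{0\}$. Comparing $w$ with finite linear combinations of the $e_k$, we get

$$\limsup_n|\phi_n(w)|\le L\operatorname{dist}(w,E)\le\frac{\chi_0(w)}{2\eta}\le\frac{\chi(w)}{2\eta}.$$

Therefore $\liminf_n\gamma_n(w)\ge\chi(w)/2$. For large $N$, we thus have $\gamma_n(w)\ge\chi(w)/4>0$ for all $n\ge N$. Subtracting $\delta e_N$ from $w$ changes neither $\chi_0(w)$, nor $\operatorname{dist}(w,E)$, nor $\gamma_n(w)$ for $n<N$. It changes the other $\gamma_n(w)$ by at most $\delta M\|e_N\|$. Hence $w-\delta e_N\in D$ for small $\delta>0$.

(iv) Choose $R$ such that $\|e\|\le R\sup_n|\phi_n(e)|$ for $e\in E$. For $x\in W$ and $e\in E$,

$$\|x\|\le\|x-e\|+R\sup_n|\phi_n(e)|\le(1+RL)\|x-e\|+R\sup_n|\phi_n(x)|.$$

Consequently,

$$\|x\|\le(1+RL)\operatorname{dist}(x,E)+R\sup_n|\phi_n(x)|. \tag{8}$$

If $x$ and $w-x$ belong to $D$, then all $\chi_n(x)$ and $\gamma_n(x)$ lie between $0$ and $M\|w\|$. By (4) and (5), $|\phi_n(x)|\le M\|w\|/\eta$ and $\operatorname{dist}(x,E)\le M\|w\|/(2L\eta)$. Normality follows from (8). ■

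**PROPOSITION 4.2** *Every infinite-dimensional Banach space has a closed solid cone with a tail sequence, and hence with $t(C)=1$. If the space contains $c_0$, this cone can be chosen normal.*

Proof. By Mazur's theorem, $W$ contains a normalized basic sequence $(e_n)_{n\ge0}$. If $W$ contains $c_0$, choose it equivalent to the unit vector basis of $c_0$. Its coordinate functionals are uniformly bounded, say by $L$. Let $\phi_n$ be their Hahn–Banach extensions.

The closed span $E$ of $(e_n)_{n\ge1}$ is a proper subspace, so there is $\chi_0$ of norm one vanishing on it. Apply Lemma 4.1 with $\eta=1/(4L)$. The cone $D$ contains the nonempty open set $\{w:\chi_0(w)>\|w\|/2\}$, and the lemma gives its other properties. ■

**THEOREM 4.1** *For a Banach space $W$ of dimension at least two, the following conditions are equivalent:*

(i) *$W$ contains $c_0$;*

(ii) *$W$ has a closed normal solid cone for which minimality is described by one complete translation-invariant metric;*

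(iii) *$W$ has a closed normal solid cone $C$ for which $\theta_C$ is a topology;*

(iv) *$W$ has a closed normal cone $C$, not finitely generated, for which $t(C)$ is finite.*

Proof. Propositions 4.2 and 4.1 give (i) $\Rightarrow$ (ii), and Corollary 2.2 gives (ii) $\Rightarrow$ (iii). A finitely generated cone with $t(C)=1$ is a half-line, which is not solid in $W$. Hence (iii) $\Rightarrow$ (iv). Finally, (iv) $\Rightarrow$ (i) is Corollary 3.1. ■

### 4.2. Approximation of non-regular cones

By Theorem 3.1, a closed solid cone with $t(C)=1$ is never regular when $\dim W\ge2$. We now prove an approximate converse. Two cones $C,C'$ are called *$\varepsilon$-close* if

$$\operatorname{dist}(w,C')\le\varepsilon\|w\|\ \text{ for }w\in C,\qquad\operatorname{dist}(w,C)\le\varepsilon\|w\|\ \text{ for }w\in C'.$$

**THEOREM 4.2** *Let $C$ be a closed normal solid cone in a Banach space $W$, and suppose that $C$ is not regular. Assume that $W$ is separable or that $(W,C)$ is a Riesz space. Then, for every $\varepsilon>0$, there is a closed normal solid cone $C'$ that is $\varepsilon$-close to $C$ and has a tail sequence. In particular, minimality with respect to $C'$ is described by one complete invariant metric.*

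The difficulty is that one positive functional may be nonzero at every $e_n$. We shall truncate the positive functionals, and correct them so that mass escaping to infinity produces slack. Corrections that separate functionals from their weak* limits are familiar from polyhedral approximation, see Deville, Fonf and Hájek (1998).

Proof. Fix $u\in\operatorname{int}C$ and put

$$S=\{f\in W^*:f\ge0\text{ on }C,\ f(u)=1\}.$$

The set $S$ is weak* compact, and $C=\{w:f(w)\ge0\text{ for all }f\in S\}$. As $C$ is normal, $\sup_{f\in S}|f(w)|$ is an equivalent norm. The statement is unaffected by renorming, so we use this norm. In Steps 1–4, $W$ is separable.

*Step 1. Construction.* Take $(e_n)$ from Lemma 3.1, scaled so that all its partial sums are dominated by $u$. In particular, $\|e_n\|\le1$. By Sobczyk (1941), a copy of $c_0$ in a separable Banach space is complemented. Composing the coordinate functionals with a projection, we obtain biorthogonal functionals $\phi_n$ and a constant $L\ge1$ such that

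$$\|\phi_n\|\le L,\qquad\phi_n(w)\to0\ \text{ for every }w\in W. \tag{9}$$

Choose $\eta>0$ such that $\kappa:=21L\eta\le\min(1,\varepsilon)/2$. Fix $\psi\in S$. After deleting finitely many pairs $(e_n,\phi_n)$ and renumbering, we may assume that $\sum_k\psi(e_k)\le\eta$.

For $f\in S$ and $n\ge0$, put

$$r_n(f)=\sum_{k>n}f(e_k),\qquad f^{[n]}=f-\sum_{k>n}f(e_k)\phi_k .$$

Then $r_0(f)\le1$, the numbers $r_n(f)$ decrease to $0$, and $\|f^{[n]}-f\|\le Lr_n(f)$. Apply Lemma 4.1 with $\chi_0=\psi^{[0]}$, which vanishes on $E$. By (6), $\|\chi_n\|\le9$.

Call a pair $(f,n)$ *admissible* if $r_n(f)\le\eta$. For each $f\in S$, this holds for all large $n$. Define

$$g_{f,n}=f^{[n]}+\eta\big(2r_0(f)-r_n(f)\big)\chi_n,$$

$$C'=\{w\in D:\ g_{f,n}(w)\ge0\text{ for every admissible }(f,n)\}.$$

This is a closed cone. It contains each $e_N$, because $f^{[n]}(e_N)\ge0$ and $\chi_n(e_N)\ge0$.

*Step 2. Closeness, solidity and normality.* For admissible pairs, $\|g_{f,n}-f\|\le L\eta+18\eta\le\kappa$. Also $\|\chi_0-\psi\|\le L\eta$. Together with Lemma 4.1(ii), these estimates give

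$$\{w:\ \inf_{f\in S}f(w)\ge\kappa\|w\|\}\ \subset\ C'\ \subset\ \{w:\ \inf_{f\in S}f(w)\ge-\kappa\|w\|\}. \tag{10}$$

Thus $u\in\operatorname{int}C'$. Moreover, $w+\kappa\|w\|u\in C$ for $w\in C'$, and $w+2\kappa\|w\|u\in C'$ for $w\in C$. So the two cones are $\varepsilon$-close.

If $x$ and $w-x$ belong to $C'$, then $0\le g_{f,n}(x)\le g_{f,n}(w)$ for admissible pairs. Hence $|f(x)|\le(1+\kappa)\|w\|+\kappa\|x\|$ for all $f\in S$. It follows that $\|x\|\le3\|w\|$, and $C'$ is normal.

*Step 3. Escaping mass produces slack.* Fix $w\in C'\setminus\{0\}$, so that $\chi(w)>0$. We claim that, for all sufficiently large $N$,

$$g_{f,n}(w)\ge\tfrac12\eta^2\chi(w)\quad\text{whenever }f\in S,\ n\ge N\text{ and }r_n(f)\le\eta<r_{N-1}(f). \tag{11}$$

Otherwise there are triples $(N_i,n_i,f_i)$ violating (11), with $N_i\to\infty$. By separability, we may assume that $f_i\to f\in S$ in the weak* topology. By (9), $f_i^{[n_i]}(w)\to f(w)$. Furthermore,

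$$2r_0(f_i)-r_{n_i}(f_i)=2\sum_{k<N_i}f_i(e_k)+2r_{N_i-1}(f_i)-r_{n_i}(f_i)\ge2\sum_{k<N_i}f_i(e_k)+\eta .$$

By Fatou's lemma, the lower limit of this expression is at least $2r_0(f)+\eta$. Therefore

$$\liminf_ig_{f_i,n_i}(w)\ge f(w)+\eta\big(2r_0(f)+\eta\big)\chi(w)=\lim_{n\to\infty}g_{f,n}(w)+\eta^2\chi(w).$$

The last limit is nonnegative because $w\in C'$. This contradicts the choice of the triples and proves (11).

*Step 4. The tail property.* Let $N$ be so large that (11) holds, that $w-\delta e_N\in D$ for small $\delta>0$, and that

$$\phi_k(w)+\eta\chi_{N-1}(w)\ge\tfrac12\eta\chi(w)\quad\text{for all }k\ge N. \tag{12}$$

The last requirement can be met by (9). Choose $0<\delta\le\eta^2\chi(w)/4$ such that $w'=w-\delta e_N\in D$. We show that $g_{f,n}(w')\ge0$ for every admissible $(f,n)$. There are three cases.

If $n<N$, then $g_{f,n}(e_N)=0$ by (7) and the definition of $f^{[n]}$. Hence $g_{f,n}(w')=g_{f,n}(w)\ge0$.

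If $n\ge N$ and $r_{N-1}(f)>\eta$, the conclusion follows from (11), since $|g_{f,n}(e_N)|\le2$.

If $n\ge N$ and $r_{N-1}(f)\le\eta$, then $(f,N-1)$ is admissible, and

$$g_{f,n}=g_{f,N-1}+\sum_{k=N}^nf(e_k)(\phi_k+\eta\chi_n)+\eta\big(2r_0(f)-r_{N-1}(f)\big)(\chi_n-\chi_{N-1}).$$

Evaluate this identity at $w'$. The first term is nonnegative by the first case, and the last one by Lemma 4.1(i). For the sum, note that $\chi_n(w')\ge\chi_{N-1}(w')=\chi_{N-1}(w)$. By (12), for $k\ge N$,

$$\phi_k(w')+\eta\chi_n(w')\ge\phi_k(w)-\delta+\eta\chi_{N-1}(w)\ge0 .$$

Thus $w'\in C'$, and $(e_n)$ is a tail sequence for $C'$.

*Step 5. Riesz spaces.* Suppose now that $(W,C)$ is a Riesz space, separable or not. By Kakutani's representation theorem (Schaefer, 1971, Chap. V), we may take $W=C(K)$ with its usual order and $u=1$. The compact Hausdorff space $K$ is infinite, since $C$ is not regular.

Choose pairwise disjoint nonempty open sets $U_n\subset K$ and points $x_n\in U_n$, for $n\ge0$. For $n\ge1$, choose $e_n\in C(K)$ vanishing outside $U_n$, with $0\le e_n\le1$ and $e_n(x_n)=1$. Apply Lemma 4.1 with $\phi_n(w)=w(x_n)$, $\chi_0(w)=w(x_0)$, $L=1$ and $\eta$ as above. For $x\in K$, put

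$$g_x(w)=\begin{cases}w(x)+\eta\chi_n(w)&\text{if }x\in U_n,\ n\ge1,\\ w(x)&\text{otherwise.}\end{cases}$$

Let $C'=\{w\in D:g_x(w)\ge0\text{ for all }x\in K\}$. This closed cone contains every $e_N$. Step 2 applies to it, with the point evaluations in place of $S$.

Let $w\in C'\setminus\{0\}$. The compact set $\{x:w(x)\le-\eta\chi(w)/4\}$ is contained in $\bigcup_{n\ge1}U_n$, hence in finitely many of these sets. For large $N$, therefore, $g_x(w)\ge\eta\chi(w)/2$ for all $x\in\bigcup_{n\ge N}U_n$. For every other $x$, we have $g_x(e_N)=0$. With Lemma 4.1(iii), this gives $w-\delta e_N\in C'$ for small $\delta>0$. ■

## 5. Cones with a bounded base

A cone $C$ has a *bounded base* if some $\ell\in W^*$ satisfies $\ell(w)\ge\|w\|$ on $C$. It is *generating* if $W=C-C$. A cone with a bounded base is regular: if $(w_n)$ is increasing and dominated by $b$, then $\sum_n\|w_{n+1}-w_n\|\le\ell(b-w_1)$. By Theorem 3.1, a closed generating cone of this kind in an infinite-dimensional space has infinite $t(C)$. It remains to decide when countably many topologies suffice.

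We use two classical results. By Lindenstrauss and Phelps (1968), a closed bounded convex set with nonempty interior in an infinite-dimensional reflexive space has uncountably many extreme points. By James (1964), if $W$ is not reflexive, there are sequences $(s_n)$ and $(f_k)$ in the unit balls of $W$ and $W^*$ such that

$$f_k(s_n)=\tfrac12\ \text{ for }k\le n,\qquad f_k(s_n)=0\ \text{ for }k>n. \tag{13}$$

Related constructions in non-reflexive spaces are due to Godun, Lin and Troyanski (1992), who obtain unit balls with countably many weakly strongly extreme points, and to Matoušková and Stegall (1996). Here we have to control every element of the cone, and not only a class of extreme points.

**THEOREM 5.1** *Let $W$ be a separable infinite-dimensional Banach space.*

(i) *If $W$ is reflexive, every closed generating cone with a bounded base satisfies $t(C)=2^{\aleph_0}$.*

(ii) *If $W$ is not reflexive, some closed generating cone with a bounded base satisfies $t(C)=\aleph_0$.*

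Proof. (i) The base $B=\{w\in C:\ell(w)=1\}$ is weakly compact and weakly metrizable. The set $\operatorname{conv}(B\cup-B)$ is weakly compact, symmetric and absorbing, so it has nonempty interior by Baire's theorem. Its extreme points are extreme points of $B$ or of $-B$. By the theorem of Lindenstrauss and Phelps, $B$ has uncountably many extreme points.

These points form a $G_\delta$ subset of a compact metrizable space, so there are $2^{\aleph_0}$ of them. They span distinct extreme rays. As $\operatorname{card}W=2^{\aleph_0}$, Corollary 2.1 gives the result.

(ii) Take $s_n,f_k$ as in (13), and a sequence $(x_n)$ dense in the ball of center $0$ and radius $1/8$. Put

$$C=\Big\{\sum_n(a_ns_n+b_nx_n):\ 0\le b_n\le a_n,\ \sum_na_n<\infty\Big\}.$$

For such a sum $w$, we have $f_1(w)\ge\frac38\sum_na_n$ and $\|w\|\le\frac98\sum_na_n$. Hence $C$ is a cone with a bounded base.

By successive approximation, every $w$ with $\|w\|\le1/8$ can be written as $\sum_{j\ge0}2^{-j}x_{n_j}$. Thus

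$$w=\sum_j2^{-j}(s_{n_j}+x_{n_j})-\sum_j2^{-j}s_{n_j}\in C-C,$$

and $C$ is generating. Every element of $C_0$ dominates a positive multiple of some $s_n$ or some $s_n+x_n$. By Corollary 2.1, $t(C)\le\aleph_0$.

We now prove that $C$ is closed. Let $w_i\in C$ converge to $w$, with coefficient sequences $a^i,b^i$. These are bounded in $\ell_1$. Passing to a subsequence, we may assume that they converge coordinatewise to $a,b\in\ell_1$, with $0\le b\le a$, and that

$$\sum_na_n^i\to\sum_na_n+\mu\quad\text{for some }\mu\ge0 .$$

For every $m$, the sums $\sum_{n>m}|a^i_n-a_n|$ and $\sum_{n>m}|b^i_n-b_n|$ are at most $\sum_{n>m}(a_n^i+a_n)$, which tends to $\mu+2\sum_{n>m}a_n$. Hence

$$\limsup_i\|a^i-a\|_1\le\mu,\qquad\limsup_i\|b^i-b\|_1\le\mu. \tag{14}$$

Put $y=w-\sum_n(a_ns_n+b_nx_n)$ and $p_i=\sum_n(a^i_n-a_n)s_n$. By (14),

$$\limsup_i\|y-p_i\|\le\mu/8 .$$

For fixed $k$, (13) gives $f_k(p_i)=\frac12\sum_{n\ge k}(a_n^i-a_n)\to\mu/2$ as $i\to\infty$. Therefore $f_k(y)\ge3\mu/8$ for every $k$.

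For fixed $i$, on the other hand, $f_k(p_i)\to0$ as $k\to\infty$. Therefore $\limsup_kf_k(y)\le\|y-p_i\|$ for every $i$, and so $\limsup_kf_k(y)\le\mu/8$.

It follows that $\mu=0$. By (14), $y=0$, that is, $w\in C$. Thus $C$ is closed, and Theorem 3.1 shows that $t(C)$ is infinite. ■

**REMARK 5.1** *The bounded base cannot be omitted in (i): by Corollary 2.1, the positive cone of $\ell_2$ satisfies $t(C)=\aleph_0$. We do not know whether the cone in (ii) can always be chosen solid, nor whether Theorem 4.2 extends to all closed normal solid non-regular cones in nonseparable spaces.*
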